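\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{hypothesis}{Hypothesis}
\renewcommand*{\thehypothesis}{\Alph{hypothesis}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\V}{\mathcal{V}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{Generic linear convergence of the Euler scheme for fully actuated differential inclusions with state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider differential inclusions of arbitrary order, in which the highest derivative ranges over a smooth convex body with positive curvature and the position must avoid finitely many smooth moving obstacles. The initial set is convex, compact and strictly feasible, but no inward pointing condition is imposed. We prove that for almost every constraint level and almost every perturbation of the dynamics by an arbitrarily small time-dependent affine force field, there are no abnormal trajectories, unless the time horizon belongs to a closed null set. For all other horizons, a linear stability theorem holds, and the solution sets of the ordinary, the inflated and the fully discrete Euler scheme converge with order one in Hausdorff distance.
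\end{abstract}

\section{Introduction}

For a differential inclusion with convex-valued Lipschitz right-hand side and without state constraints, the Euler scheme approximates the whole solution set with order one, see \cite{DF}. The same order was obtained for constrained inclusions in \cite{BCL} under an inward pointing condition, which requires that the system can retreat from every boundary point of the admissible set. Conditions of this type also underlie the stability theorems in \cite{BBV} and \cite{BFV}, and a weaker variant of higher order has been developed for symmetric control-affine systems in \cite{CKR}. The error estimates in \cite{DH} are of a different nature, since they concern a single nondegenerate optimal solution.

In collision avoidance problems such as those in \cite{GX}, inward pointing fails for a simple reason. A vehicle with inertia that reaches a wall with positive normal velocity cannot avoid it, and no small change of the data alters this fact. For such problems, Rieger \cite{R} introduced the inflated Euler scheme and proved that it converges without any condition of this kind. His argument gives no rate, and his paper ends with the question whether a rate can be obtained under substantially weaker conditions than those in \cite{BCL}, \cite{BBV} and \cite{BFV}.

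A natural candidate is the absence of abnormal trajectories, i.e.\ of feasible trajectories that satisfy the maximum principle with zero cost. It is a classical principle that normality implies stability, see \cite{Robinson}, \cite{Clarke} and, for related results on state constraints, \cite{FM}. The difficulty is that this condition concerns all feasible trajectories at once, and it is not clear whether it holds for any substantial class of nonconvex problems without inward pointing. In nonlinear programming, its analog is generic by Sard's theorem, see \cite{SR}. But Sard's theorem fails in infinite dimensions \cite{Kupka}, even for endpoint maps of control systems \cite{LRT}. The transversality methods of \cite{CJT} deal with systems without state constraints. In the presence of such constraints, the multipliers are measures, and extremals may merge, branch and touch the boundary infinitely often, see \cite{Robbins}.

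\medskip

The present article shows that abnormal trajectories are nevertheless absent for almost all problems of the form
\[x^{(k)}\in U(t,x,\dot x,\ldots,x^{(k-1)}),\qquad g_i(t,x)\le r_i,\quad i=1,\ldots,l,\]
where $U$ is a smooth family of convex bodies with positive curvature, the $g_i$ are smooth, and the initial set is convex, compact and strictly feasible. The order, the dimension and the number of constraints are arbitrary. The obstacles may overlap, outrun the vehicle and eventually trap it. The words ``almost all'' refer to the levels $r_i$, the time horizon and a smooth random force $M(t)x+w(t)$, which can be taken as small as we wish. For these problems, Rieger's question thus has an answer with the same order of convergence as in the unconstrained case. We are not aware of an earlier genericity theorem of this kind for pure state constraints.

Section \ref{setting} contains the hypotheses. In Sections \ref{auxiliary} and \ref{euler}, we derive linear stability and linear convergence from the absence of abnormal trajectories. These two sections adapt the classical principle mentioned above, and the new arguments begin afterwards. In Section \ref{short}, we show that an abnormal trajectory satisfies a quadratic inequality near every instant, however complicated its contact with the obstacles may be. In Section \ref{windows}, we study time windows in which it follows a smooth Hamiltonian flow. Both facts are combined in Section \ref{generic} to a dimension count, which proves the main results, Theorem \ref{main} and Corollary \ref{final}. Two examples in Section \ref{examples} show that exceptions cannot be avoided.

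The dimension count is modelled on Federer's proof that two sets of positive reach do not touch after almost every rigid motion \cite{F59}, and it uses the parametrization of Minty \cite{Minty}. Perturbing a flow in a short window is a technique familiar from the bumpy metric theorem \cite{Anosov}, and the quadratic inequality is a relative of the local minimality of geodesics with obstacles, see \cite{ABB}.

\section{Setting and notation} \label{setting}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm and $N(x,X)$ for the normal cone to a convex set $X$ at $x$. The letters $c$ and $C$ denote positive constants that may change from line to line. We study the problem
\begin{equation}\label{ODI}
\dot x(t)\in F(t,x(t)),\qquad x(0)\in X_0,
\end{equation}
\begin{equation}\label{SC}
x(t)\in A(t):=\{x\in\R^d: g_i(t,x)\le r_i\ \text{for}\ i=1,\ldots,l\}.
\end{equation}
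For $\tau\in(0,T]$, the set of absolutely continuous solutions of \eqref{ODI} on $[0,\tau]$ is denoted by $S^u(\tau)$, and the subset of those satisfying \eqref{SC} by $S^c(\tau)$. The following assumptions are in force in the whole paper.

\begin{hypothesis}\label{A}
The data have the following properties:
\begin{itemize}
\item[(1)] The map $F:[0,T]\times\R^d\rightrightarrows\R^d$ has nonempty convex compact values, is Lipschitz on bounded sets and grows at most linearly in $x$.
\item[(2)] The functions $g_i:\R\times\R^d\to\R$ are of class $C^1$.
\item[(3)] The set $X_0$ is nonempty, convex and compact, and the level $r$ belongs to the open set
$\mathcal R:=\{r\in\R^l: r_i>\max_{x\in X_0}g_i(0,x)\ \text{for all}\ i\}$.
\end{itemize}
\end{hypothesis}

Let $h=T/N$, $t_n=nh$ and $\beta,\delta\ge0$. Following \cite{R}, we consider the set $S^c_N(\tau,\beta,\delta)$ of all sequences $(y_n)_{n=0}^{\lfloor\tau/h\rfloor}$ with
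\[y_{n+1}\in y_n+hF(t_n,y_n)+B_\beta(0),\quad \dist(y_0,X_0)\le\delta,\quad \dist(y_n,A(t_n))\le\delta.\]
The ordinary Euler scheme is the case $\beta=\delta=0$, and the inflated scheme is the case $\beta=O(h^2)$, $\delta=0$. The fully discrete scheme has the solution set $S^{c,\#}_N(\tau,\beta,\delta)$, in which the $y_n$ are restricted to a given grid that meets every closed ball of radius $\delta$. The distance between a sequence and a function is $\max_n|y_n-x(t_n)|$, and $\dist_H$ is the corresponding Hausdorff distance.

By Gronwall's lemma, some ball contains the unit neighborhoods of all exact trajectories and all discrete trajectories with $\beta\le h$ that start within distance one of $X_0$. We denote a Lipschitz constant and a bound for $F$ on this ball by $L$ and $P$.

Let $H(t,x,p):=\max_{v\in F(t,x)}p\cdot v$, and let $\partial H$ be Clarke's generalized gradient with respect to $(x,p)$. According to \cite[Section 3.2]{Clarke}, any $(\psi,v)\in\partial H(t,x,p)$ with $x$ inside the above ball satisfies
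\begin{equation}\label{Hfacts}
|\psi|\le L|p|,\qquad v\in F(t,x),\qquad p\cdot v=H(t,x,p).
\end{equation}

\begin{definition}\label{abnormal}
A trajectory $x(\cdot)\in S^c(\tau)$ is called abnormal if there exist $\psi\in L^\infty((0,\tau),\R^d)$ and finite nonnegative measures $\mu_1,\ldots,\mu_l$ on $[0,\tau]$ with $\mu:=\sum_i\mu_i\neq0$, such that $\mu_i$ is supported in $\{t:g_i(t,x(t))=r_i\}$ and
\begin{equation}\label{costate}
p(t):=\int_t^\tau\psi(s)ds-\sum_i\int_{(t,\tau]}\nabla_xg_i(s,x(s))d\mu_i(s)
\end{equation}
satisfies
\begin{equation}\label{Hamilton}
(\psi(t),\dot x(t))\in\partial H(t,x(t),p(t))\ \text{a.e.},\qquad p(0)\in N(x(0),X_0).
\end{equation}
\end{definition}

The costate $p$ is right-continuous and of bounded variation with $p(\tau)=0$. By (A3), the measure $\mu$ vanishes near $t=0$.

\medskip

From Section \ref{short} on, we assume in addition that \eqref{ODI} is a fully actuated system of order $k\ge1$ with constraints on the position.

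\begin{hypothesis}\label{B}
We have $d=km$ and $x=(x_1,\ldots,x_k)$ with $x_j\in\R^m$, and the following conditions hold:
\begin{itemize}
\item[(1)] Inclusion \eqref{ODI} has the form $\dot x_j=x_{j+1}$ for $j<k$ and $\dot x_k\in U(t,x)$.
\item[(2)] The sets $U(t,x)\subset\R^m$ have nonempty interior. For $q\ne0$, their support function $\sigma(t,x,q):=\max_{v\in U(t,x)}q\cdot v$ is of class $C^\infty$, and $\sigma_{qq}$ has rank $m-1$.
\item[(3)] The functions $g_i$ are of class $C^\infty$ and depend on $(t,x_1)$ only.
\end{itemize}
\end{hypothesis}

Condition (B2) holds for every smooth family of nondegenerate ellipsoids. Examples are a ship in a strong current ($k=1$), a point mass with bounded thrust or friction force ($k=2$) and motions with bounded jerk ($k=3$).

Under Hypothesis \ref{B}, we write $\nabla g_i$ for the gradient with respect to $x_1$, and we put $g_I:=(g_i)_{i\in I}$ for $I\subset\{1,\ldots,l\}$. The level $r$ is called \emph{regular} if $r_I$ is a regular value of $g_I:\R\times\R^m\to\R^I$ for all $I\neq\emptyset$. The pair $(r,\tau)$ is called \emph{regular} if, in addition, every $r_I$ is a regular value of $g_I(\tau,\cdot)$. By the classical theorem of Sard, for every $\tau$, the pair $(r,\tau)$ is regular for almost all $r$. For every regular $r$, it is regular for almost all $\tau$, as we see by applying the same theorem to the function $t$ on the manifolds $\{g_I=r_I\}$.

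It remains to describe the perturbations. Let $\V$ be the finite-dimensional space of all vector fields $u(x_1)=Mx_1+w$ on $\R^m$ with symmetric $M$. For every open interval $J\subset(0,T)$ with rational endpoints, fix $\chi_J\in C^\infty(\R)$ that is positive on $J$ and zero elsewhere. Let $(\phi_\gamma)_{\gamma\in\N}$ be an enumeration of the fields
\[c_\gamma\,\chi_J(t)\,t^j\,u(x_1),\]
where $J$ runs through these intervals, $j$ through $0,1,2,\ldots$, and $u$ through a basis of $\V$. We say that the index $\gamma$ \emph{belongs to} $J$. The numbers $c_\gamma>0$ are arbitrary, provided $\sum_\gamma\phi_\gamma$ converges absolutely in $C^n([0,T],\V)$ for every $n$. We equip the compact space $\Omega:=[-1,1]^{\N}$ with the product of the uniform distributions and set
\[\phi_\omega:=\sum_\gamma\omega_\gamma\phi_\gamma\in C^\infty([0,T],\V),\qquad\omega\in\Omega.\]
The \emph{problem perturbed by} $\phi\in C^\infty([0,T],\V)$ is obtained by replacing $U(t,x)$ with $U(t,x)+\phi(t,x_1)$. It satisfies Hypotheses \ref{A} and \ref{B} again.

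\section{Auxiliary results} \label{auxiliary}

In this section and the next, only Hypothesis \ref{A} is needed. The constraint violation of a function $x(\cdot)$ on its interval of definition is
\[V_r(x):=\max_i\max_t\,(g_i(t,x(t))-r_i)^+.\]
The first lemma states that abnormality is preserved in the limit.

\begin{lemma}\label{closed}
Let $\tau^n\to\tau$ in $(0,T]$, $r^n\to r$ and $a^n\to0$, and let $f^n(t,x)$ be affine in $x$ with smooth coefficients that tend to zero uniformly. Let $x^n(\cdot)$ solve \eqref{ODI} on $[0,\tau^n]$ with data $F+f^n$ and $X_0+a^n$, and let $V_{r^n}(x^n)\to0$. Let $\mu^n_i\ge0$ be measures supported in $\{t:g_i(t,x^n(t))\ge r_i^n\}$ whose masses add up to a number in $[\frac12,2]$. Suppose that $(x^n,p^n,\psi^n)$ satisfies \eqref{Hamilton} for these data, where $p^n$ is given by \eqref{costate} with $\psi^n+\zeta^n$ in place of $\psi$, and $\zeta^n\to0$ in $L^1$. Then $S^c(\tau)$ contains an abnormal trajectory.
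\end{lemma}

\begin{proof}
Extend $x^n$ to $[0,T]$ as a constant and all other objects by zero. By \eqref{Hfacts} and Gronwall's lemma, the functions $x^n$, $\dot x^n$, $p^n$ and $\psi^n$ are uniformly bounded. Along a subsequence, we have $x^n\to x$ uniformly, $(\psi^n,\dot x^n)\rightharpoonup(\psi,\dot x)$ in $L^1$, and $\mu_i^n\to\mu_i$ in the weak$^*$ sense. The limit satisfies $x(0)\in X_0$ and \eqref{SC} on $[0,\tau]$. The measures $\mu_i$ are supported in $\{t\le\tau:g_i(t,x(t))=r_i\}$, and their total mass is at least $\frac12$.

Define $p$ by \eqref{costate}. Then $p^n(t)\to p(t)$ whenever $t$ is not an atom of $\mu$. This includes $t=0$, so that $p(0)\in N(x(0),X_0)$. The perturbed Hamiltonians differ from $H$ by the functions $p\cdot f^n$, whose gradients tend to zero. Since $\partial H(t,\cdot,\cdot)$ is upper semicontinuous with convex compact values, Mazur's lemma yields the inclusion in \eqref{Hamilton}, as in the proof of \cite[Theorem 1.4.1]{AC}. By \eqref{Hfacts}, the function $x(\cdot)$ solves \eqref{ODI}.
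\end{proof}

An exact penalty argument now gives a linear stability theorem. We use the Hamiltonian necessary condition \cite[Theorem 3.2.6]{Clarke} in its simplest form: if $x(\cdot)$ minimizes a function $\ell(x(\tau))$ over $S^u(\tau)$, and $\ell$ is of class $C^1$ near $x(\tau)$, then there is an absolutely continuous $p$ with $(-\dot p,\dot x)\in\partial H(t,x,p)$ a.e., $p(0)\in N(x(0),X_0)$ and $p(\tau)=-\nabla\ell(x(\tau))$.

\begin{proposition}\label{stability}
Suppose that $S^c(\tau)$ contains no abnormal trajectory. Then there exist $K,\epsilon>0$ with the following property. If $|r'-r|+|a|\le\epsilon$, and if $x(\cdot)$ solves \eqref{ODI} on $[0,\tau]$ with initial set $X_0+a$ and $V_{r'}(x)\le\epsilon$, then there is a solution $x^c(\cdot)$ with the same initial set such that
\[V_{r'}(x^c)=0\quad\text{and}\quad\|x-x^c\|_\infty\le KV_{r'}(x).\]
\end{proposition}

\begin{proof}
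Otherwise, the statement with $K=n$ and $\epsilon=1/n$ fails for some $r^n$, $a^n$ and some solution $u^n(\cdot)$. Fix $n$, write $V:=V_{r^n}$, and let $S$ be the compact set of all solutions of \eqref{ODI} on $[0,\tau]$ with initial set $X_0+a^n$. The functional
\[\Phi(y):=V(y)+\tfrac1n\|y-u^n\|_\infty\]
satisfies $\Phi(u^n)\le1/n$, and $\Phi(y)>\Phi(u^n)$ for all $y\in S$ with $V(y)=0$. Hence $0<V\le1/n$ at every minimizer of $\Phi$ on $S$. For $s\ge2$, put
\begin{align*}
V^s(y)&:=\Big(\sum_i\int_0^\tau\big((g_i(t,y(t))-r_i^n)^+\big)^sdt\Big)^{1/s},\\
\Phi^s(y)&:=V^s(y)+\frac1n\Big(s^{-s}+\int_0^\tau|y(t)-u^n(t)|^sdt\Big)^{1/s}.
\end{align*}
The elements of $S$ are uniformly Lipschitz, so that $V^s\to V$ and $\Phi^s\to\Phi$ uniformly on $S$ as $s\to\infty$, and minimizers of $\Phi^s$ accumulate at minimizers of $\Phi$. We can thus choose $s$ with $(l\tau)^{1/s}\le2$ and a minimizer $x^n$ of $\Phi^s$ with
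\[0<V(x^n)\le 2/n\quad\text{and}\quad V^s(x^n)\ge\tfrac12V(x^n).\]
We introduce the two integrals as additional state variables and apply the necessary condition. This yields multipliers as in Lemma \ref{closed} with
\[d\mu_i^n=\Big(\frac{(g_i(t,x^n(t))-r^n_i)^+}{V^s(x^n)}\Big)^{s-1}dt,\]
where $\zeta^n$ stems from the second term of $\Phi^s$. By H\"older's inequality, we have $\|\zeta^n\|_{L^1}\le2/n$, and the total mass of the $\mu_i^n$ is at most $2$. It is at least $V^s(x^n)/V(x^n)\ge\frac12$. Lemma \ref{closed} produces an abnormal trajectory, which is a contradiction.
\end{proof}

If $S^c(\tau)\neq\emptyset$, the estimate for $r'=r$ and $a=0$ extends to the whole bounded set $S^u(\tau)$ after enlarging $K$. This is the stability property postulated in \cite[Hypothesis D1]{R}, for the horizon $\tau$. The next lemma confirms that our condition is weaker than inward pointing.

\begin{lemma}
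Suppose that for all $t\in[0,\tau]$ and $x\in A(t)$, there is $v\in F(t,x)$ with $\partial_tg_i(t,x)+\nabla_xg_i(t,x)\cdot v<0$ for all $i$ with $g_i(t,x)=r_i$. Then $S^c(\tau)$ contains no abnormal trajectory.
\end{lemma}

\begin{proof}
Let $x(\cdot)$ be abnormal, and let $\bar t>0$ be the largest point in the support of $\mu$. Put $\bar\mu_i(t):=\mu_i((t,\bar t\,])$, $\bar\mu:=\sum_i\bar\mu_i$ and $G_i(t):=g_i(t,x(t))-r_i$. By \eqref{Hfacts}, \eqref{costate} and Gronwall's lemma, we have
\[p(t)=-\sum_i\bar\mu_i(t)\nabla_xg_i(t,x(t))+o(\bar\mu(t))\quad\text{as}\ t\nearrow\bar t.\]
Comparing $\dot x(t)$ in the maximum condition with the vector $v$ at $(\bar t,x(\bar t))$, we obtain $\sum_i\bar\mu_i\dot G_i\le-c\bar\mu<0$ a.e.\ on some interval $(s,\bar t)$. On the other hand, Fubini's theorem gives $\int_s^{\bar t}\bar\mu_i\dot G_i\,dt=-\bar\mu_i(s)G_i(s)\ge0$, because $G_i=0$ on the support of $\mu_i$.
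\end{proof}

\section{The Euler scheme in the absence of abnormal trajectories} \label{euler}

The first half of the next proof follows the template of \cite[Proposition 10]{R}. As Proposition \ref{stability} also allows us to tighten the constraints, the result covers the scheme without inflation as well.

\begin{proposition}\label{linear}
Suppose that $S^c(\tau)$ contains no abnormal trajectory. Then there exist $C,\epsilon>0$ such that the following holds whenever $\eta:=h+\beta/h+\delta\le\epsilon$. If $S^c(\tau)$ is empty, then so is $S^c_N(\tau,\beta,\delta)$. Otherwise, both sets are nonempty, and
\[\dist_H\big(S^c(\tau),S^c_N(\tau,\beta,\delta)\big)\le C\eta.\]
The same is true for $S^{c,\#}_N(\tau,\beta,\delta)$ if $\beta\ge L(P+1)h^2+(2+Lh)\delta$. In particular, the error is $O(h)$ when $\beta$ and $\delta$ are $O(h^2)$.
\end{proposition}

\begin{proof}
Let $(y_n)_n\in S^c_N(\tau,\beta,\delta)$, and let $y(\cdot)$ be its piecewise linear interpolant, continued as a constant up to time $\tau$. Then
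\[\dist(y(0),X_0)+\int_0^\tau\dist(\dot y(t),F(t,y(t)))dt\le C\eta.\]
By Filippov's theorem \cite[Theorem 2.4.1]{AC}, there is $x(\cdot)\in S^u(\tau)$ with $\|x-y\|_\infty\le C\eta$. The $g_i$ are Lipschitz on bounded sets, so that $V_r(x)\le C\eta$, and Proposition \ref{stability} provides an element of $S^c(\tau)$ within distance $C\eta$ of $(y_n)_n$.

For the other direction, we use the one-step estimate
\begin{equation}\label{onestep}
\dist\big(x(t+h),y+hF(t,y)\big)\le(1+Lh)|x(t)-y|+L(P+1)h^2
\end{equation}
for solutions $x(\cdot)$ of \eqref{ODI}, see \cite[Lemma 2]{R}. By induction, every element of $S^u(\tau)$ is within distance $C_0h$ of an unconstrained Euler trajectory with $\beta=\delta=0$, where $C_0$ depends only on $L$, $P$ and $T$. Let $L_g$ be a Lipschitz constant of the $g_i$, and put $r_i':=r_i-L_gC_0h$. Given $x(\cdot)\in S^c(\tau)$, Proposition \ref{stability} yields $x^c(\cdot)\in S^u(\tau)$ with $V_{r'}(x^c)=0$ and $\|x-x^c\|_\infty\le KL_gC_0h$. The Euler trajectory that approximates $x^c(\cdot)$ satisfies the original constraints, and its distance to $x(\cdot)$ is at most $Ch$.

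For the fully discrete scheme, we choose instead grid points $y_n$ with $|y_n-x(t_n)|\le\delta$. By \eqref{onestep}, they form an element of $S^{c,\#}_N(\tau,\beta,\delta)$.
\end{proof}

\section{Short arcs of abnormal trajectories} \label{short}

From now on, Hypothesis \ref{B} holds. In this section and the next, the pair $(r,\tau)$ is regular. For $x(\cdot)\in S^c(\tau)$, we denote the set of active indices by $I(t):=\{i:g_i(t,x_1(t))=r_i\}$.

The spatial gradients of the active constraints may be dependent, for instance at the moment when a gap between two obstacles closes. Along feasible trajectories, this happens only to a limited extent.

\begin{lemma}\label{independent}
Let $x(\cdot)\in S^c(\tau)$ and $t\in[0,\tau]$. No nontrivial combination of the vectors $\nabla g_i(t,x_1(t))$, $i\in I(t)$, with nonnegative coefficients vanishes. If $I(\cdot)$ is constant near $t$, these vectors are linearly independent.
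\end{lemma}

\begin{proof}
We have $I(0)=\emptyset$, and for $t=\tau$, the vectors are independent by regularity. Let $0<t<\tau$ and $\sum_{i\in I(t)}\nu_i\nabla g_i(t,x_1(t))=0$ with $\nu\neq0$. As $x_1(\cdot)$ is Lipschitz, the function $s\mapsto\sum_i\nu_ig_i(s,x_1(s))$ is differentiable at $t$ with derivative $\sum_i\nu_i\partial_tg_i(t,x_1(t))$. This number is nonzero, because $r$ is regular. But the function has a maximum at $t$ if $\nu\ge0$, and it is constant near $t$ if $I(\cdot)$ is.
\end{proof}

In the remainder of this section, we fix an abnormal trajectory with its multipliers and write $q:=p_k$. With the convention $\sigma_x(t,x,0):=0$, we have $|\sigma_x(t,x,q)|\le L|q|$, and Definition \ref{abnormal} yields
\begin{equation}\label{adjoint}
\begin{aligned}
&dp_1=-\sigma_{x_1}dt+\sum_i\nabla g_i\,d\mu_i,\qquad \dot p_j=-p_{j-1}-\sigma_{x_j}\quad(2\le j\le k),\\
&\dot x_k=\sigma_q(t,x,q)\quad\text{for almost all $t$ with}\ q(t)\neq0.
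\end{aligned}
\end{equation}
The curvature of $U$ will enter our estimates with the weight $|q|$, so that we must understand how $q$ can vanish.

\begin{lemma}\label{weight}
Let $t_0\in[0,\tau)$ and $\rho(t):=\int_{(t_0,t]}(t-s)^{k-1}d\mu(s)$. There exist $\epsilon\in(0,1)$ and a nondecreasing function $W\ge0$ on $(t_0,t_0+\epsilon)$ such that
\[cW\le|q|\le CW\quad\text{and}\quad\rho\le CW\]
on this interval. Either $q$ has no zero there, or $p$ and $\mu$ vanish there identically. If $p(t_0)\neq0$, then $W(t)\ge(t-t_0)^{k-1}$.

The mirrored statement holds to the left of any $t_0\in(0,\tau]$, with $\rho(t):=\int_{(t,t_0)}(s-t)^{k-1}d\mu(s)$ and with $p(t_0-)$ in place of $p(t_0)$.
\end{lemma}

\begin{proof}
Repeated integration of \eqref{adjoint} gives
\begin{equation}\label{volterra}
|q(t)-q_0(t)|\le C\int_{t_0}^t|q(s)|ds,
\end{equation}
where
\[q_0(t):=\sum_{j=0}^{k-1}\frac{(t_0-t)^j}{j!}p_{k-j}(t_0)+\sum_i\int_{(t_0,t]}\frac{(s-t)^{k-1}}{(k-1)!}\nabla g_i(s,x_1(s))d\mu_i(s).\]
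If $p(t_0)\neq0$, let $j$ be minimal with $p_{k-j}(t_0)\neq0$, and put $W(t):=(t-t_0)^j$. Since $\rho(t)=o((t-t_0)^{k-1})$, we have $cW\le|q_0|\le CW$ and $\rho\le W$ near $t_0$.

If $p(t_0)=0$, put $W:=\rho$. Near $t_0$, only the measures $\mu_i$ with $i\in I(t_0)$ can be nonzero. By Lemma \ref{independent} and separation, there is a vector whose scalar products with all $\nabla g_i(s,x_1(s))$, $i\in I(t_0)$, are at least one for $s$ near $t_0$. So $cW\le|q_0|\le CW$ holds again.

In both cases, $W$ is nondecreasing. Therefore, \eqref{volterra} and Gronwall's lemma imply $|q|\le CW$ and then $|q-q_0|\le C(t-t_0)W$, which gives the lower bound for small $\epsilon$. After a further decrease of $\epsilon$, the function $W$ is either positive or identically zero. In the latter case, we have $p(t_0)=0$, $\mu=0$ and $q=0$, and \eqref{adjoint} shows $p=0$. The proof on the left is the same.
\end{proof}

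We call a side of $t_0$ \emph{live} if $q$ has no zero there, and \emph{dead} if $p$ and $\mu$ vanish there. We put $\chi_+:=1$ if $t_0$ has a live right side and $\chi_+:=0$ otherwise, and we define $\chi_-$ in the same way for the left side.

The next lemma is the only information we need about the instants at which the contact with the obstacles is irregular.

\begin{lemma}\label{quadratic}
Let $R\ge\|x\|_\infty$ and $t_0\in[0,\tau]$. There exist $\epsilon,C>0$ with the following property. Let $a\in(t_0-\epsilon,t_0)$ and $b\in(t_0,t_0+\epsilon)$, except that $a=0$ if $t_0=0$ and $b=\tau$ if $t_0=\tau$. Let $\tilde x(\cdot)$ satisfy the inclusion and the state constraints on $[a,b]$ with $\|\tilde x\|_\infty\le R$. Then $\xi:=\tilde x-x$ satisfies
\[p(b)\cdot\xi(b)-p(a)\cdot\xi(a)\le C\big(\chi_-|\xi(a)|^2+\chi_+|\xi(b)|^2\big).\]
\end{lemma}

\begin{proof}
Let $\Lambda$ be a bound for $\sigma_{qq}$ and for twice the diameter of $U$ on the set where $|x|\le R$ and $\frac12\le|q|\le\frac32$. For a unit vector $\bar q$, a point $v\in U(t,\tilde x)$ and $w:=(v-\sigma_q(t,\tilde x,\bar q))/\Lambda$, we have $|w|\le\frac12$ and
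\[(\bar q+w)\cdot v\le\sigma(t,\tilde x,\bar q+w)\le\sigma(t,\tilde x,\bar q)+\sigma_q(t,\tilde x,\bar q)\cdot w+\tfrac\Lambda2|w|^2.\]
This means
\[\bar q\cdot v\le\sigma(t,\tilde x,\bar q)-\tfrac1{2\Lambda}|v-\sigma_q(t,\tilde x,\bar q)|^2.\]
We insert $\bar q=q/|q|$ and $v=\dot{\tilde x}_k$, and we expand $\sigma$ and $\sigma_q$ around $x(t)$. Because of \eqref{adjoint}, we obtain
\begin{equation}\label{curved}
q\cdot\dot\xi_k-\sigma_x(t,x,q)\cdot\xi\le|q|\big(-c|\dot\xi_k|^2+C|\xi|^2\big)
\end{equation}
almost everywhere, the case $q(t)=0$ being trivial. On the support of $\mu_i$, we have $g_i(t,\tilde x_1)\le g_i(t,x_1)$, and hence $\nabla g_i(t,x_1)\cdot\xi_1\le C|\xi_1|^2$. The product rule and \eqref{adjoint} give
\[d(p\cdot\xi)=(q\cdot\dot\xi_k-\sigma_x\cdot\xi)dt+\sum_i\nabla g_i\cdot\xi_1\,d\mu_i,\]
so that \eqref{curved} implies
\begin{equation}\label{energy}
p\cdot\xi\,\Big|_a^b\le-c\int_a^b|q||\dot\xi_k|^2dt+C\int_a^b|q||\xi|^2dt+C\int_{(a,b]}|\xi_1|^2d\mu.
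\end{equation}

We split the integrals at $t_0$. A dead side contributes nothing. If $t_0$ is an atom of $\mu$, then $t_0>0$, and $p(t_0)\neq p(t_0-)$ by Lemma \ref{independent}. In this case, we assign the atom to a side on which the limit of $p$ is nonzero. Such a side is live, and for $t_0=\tau$, it is the left one.

Consider a live right side. As $\dot\xi_j=\xi_{j+1}$ for $j<k$, Taylor's formula at $b$ and the Cauchy--Schwarz inequality yield
\begin{align*}
|\xi(s)|^2&\le C|\xi(b)|^2+C\epsilon\int_s^b|\dot\xi_k(t)|^2dt,\\
|\xi_1(s)|^2&\le C|\xi(b)|^2+C\epsilon\int_s^b(t-s)^{k-1}|\dot\xi_k(t)|^2dt
\end{align*}
for $s\in[t_0,b]$. We integrate these inequalities with respect to $|q(s)|ds$ and $d\mu(s)$, respectively. By Fubini's theorem, the contribution of this side to the last two terms of \eqref{energy} is at most
\[C|\xi(b)|^2+C\epsilon\int_{t_0}^b\Big(\int_{t_0}^t|q(s)|ds+\rho(t)+\mu(\{t_0\})(t-t_0)^{k-1}\Big)|\dot\xi_k(t)|^2dt,\]
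where the third summand is present only if the atom was assigned to this side. By Lemma \ref{weight}, the bracket is bounded by $CW(t)\le C|q(t)|$. The constants do not grow as $\epsilon$ decreases, so for small $\epsilon$, the integral is absorbed by the negative term in \eqref{energy}. A live left side is treated in the same way with Taylor's formula at $a$.
\end{proof}

\section{Windows} \label{windows}

A \emph{window} consists of an interval $J=(a,b)$ with rational endpoints $0<a<b<\tau$, a possibly empty set $I\subset\{1,\ldots,l\}$ with $|I|\le m$, a closed ball $B\subset\R^m$ with rational center and radius, and a choice $x_1'$ of $m-|I|$ coordinates of $x_1$, such that
\[(t,x_1)\mapsto(t,\theta(t,x_1)),\qquad\theta(t,x_1):=(g_I(t,x_1)-r_I,\,x_1'),\]
is a diffeomorphism on an open neighborhood of $[a,b]\times B$. We fix one such neighborhood for each window and work only there. The set of windows is countable and does not depend on $\omega$.

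Differentiating $\theta(t,x_1(t))$ up to $k-1$ times and substituting $\dot x_j=x_{j+1}$, we obtain new coordinates
\[\Theta(t,x)=\big((y_1,z_1),\ldots,(y_k,z_k)\big),\qquad y_j\in\R^I,\quad z_j\in\R^{m-|I|}.\]
The Jacobian $\Theta_x$ is block triangular with diagonal blocks $\theta_{x_1}$, and one more differentiation gives $(\dot y_k,\dot z_k)=\theta_{x_1}\dot x_k+\vartheta(t,x)$ with a smooth function $\vartheta$. A motion along the obstacles with indices in $I$ has $y=0$ and is described by $z\in\R^{d'}$, where $d':=k(m-|I|)$.

Let $X(t,z)$ be the state with coordinates $(y,z)=(0,z)$. Its first block $X_1$ depends on $(t,z_1)$ only. For $\nu\in\R^I$, $\kappa\in\R^{m-|I|}$ and $u\in\V$, we put
\begin{align*}
Q&:=\theta_{x_1}(t,X_1)^T(\nu,\kappa),\\
\hat\sigma(t,z,\nu,\kappa,u)&:=\sigma(t,X,Q)+Q\cdot u(X_1)+(\nu,\kappa)\cdot\vartheta(t,X).
\end{align*}
This is the support function of the set of possible values of $(\dot y_k,\dot z_k)$ at $X$ when the perturbation equals $u$. By (B2), it is smooth for $(\nu,\kappa)\neq0$, and its Hessian with respect to $(\nu,\kappa)$ is positive semidefinite with kernel spanned by $(\nu,\kappa)$. Differentiation of $\theta(t,X_1)=(0,z_1)$ shows
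\begin{equation}\label{kappa}
\kappa=(\partial X_1/\partial z_1)^TQ.
\end{equation}

Consider an abnormal trajectory of the problem perturbed by $\phi_\omega$, with fixed multipliers. We say that it \emph{passes through} the window if $x_1(t)\in B$, $I(t)=I$ and $q(t)\neq0$ for all $t$ in a neighborhood of $[a,b]$. In this case, we define $\hat p=((\nu_1,\pi_1),\ldots,(\nu_k,\pi_k))$ by $p=\Theta_x^T\hat p$.

The adjoint equations keep their form under this change of variables. Indeed, the new Hamiltonian is $\hat H(t,\Theta,\hat p)=H(t,x,\Theta_x^T\hat p)+\hat p\cdot\Theta_t$. Differentiation with respect to $x$ and the equation $\dot x=H_p$ give
\[\Theta_x^T\hat H_{(y,z)}=H_x+(\tfrac{d}{dt}\Theta_x)^T\hat p,\]
and the last term is the one produced by the product rule in $dp=d(\Theta_x^T\hat p)$. As the active constraints are the components of $y_1$, the measures occur only in the equation for $\nu_1$. Hence $\pi$ is Lipschitz, and with $\pi_0:=0$, we have
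\begin{equation}\label{reduced}
\hat\sigma_\nu=0,\qquad\dot z_j=z_{j+1}\ \ (j<k),\qquad\dot z_k=\hat\sigma_\kappa,\qquad\dot\pi_j=-\pi_{j-1}-\hat\sigma_{z_j}
\end{equation}
almost everywhere, where $\hat\sigma$ is evaluated at $(t,z,\nu_k,\pi_k,\phi_\omega(t))$. The first equation expresses $\dot y_k=0$. By right-continuity, it holds for every $t\in[a,b]$.

The passage is called \emph{regular} if $\pi_k$ has no zero in $[a,b]$, and \emph{degenerate} if $\pi_k=0$ on $[a,b]$. The latter includes the case $d'=0$.

\begin{lemma}\label{dense}
Every nonempty open subinterval of $(0,\tau)$ on which $q$ has no zero contains the closed interval of a window with a regular or a degenerate passage.
\end{lemma}

\begin{proof}
Choose $\bar t$ in this interval such that $I(\bar t)$ has minimal cardinality. Since $I(t)\subset I(\bar t)$ for $t$ near $\bar t$, the set $I(\cdot)$ is constant there. By Lemma \ref{independent} and the inverse function theorem, the trajectory passes through a window around $\bar t$. As $\pi_k$ is continuous, the passage becomes regular or degenerate when we restrict it to a suitable rational subinterval.
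\end{proof}

In a degenerate passage, exactly one element of $U$ keeps the system on the obstacles. This is too special to persist on a time interval.

\begin{lemma}\label{degenerate}
For almost every $\omega\in\Omega$, no abnormal trajectory has a degenerate passage through any window.
\end{lemma}

\begin{proof}
It suffices to consider one window, and we may assume $I\neq\emptyset$, because $q\neq0$ during a passage. Let $\mathcal O$ be the set of all $(t,z,u)$ for which the restriction of $\nu\mapsto\hat\sigma(t,z,\nu,0,u)$ to the unit sphere of $\R^I$ has a unique minimizer $\hat\nu$, and this minimizer is nondegenerate. The set $\mathcal O$ is open, and $\hat\nu$ and the minimal value $\Delta(t,z,u)$ are smooth on it. The derivative $\Delta_u$ is the functional $u'\mapsto Q\cdot u'(X_1)$. It is nonzero, because $Q\neq0$ and $\V$ contains the constant fields.

During a degenerate passage, the convex and positively homogeneous function $\nu\mapsto\hat\sigma(t,z(t),\nu,0,\phi_\omega(t))$ has the critical point $\nu_k(t)\neq0$. So it is nonnegative and vanishes at $\nu_k(t)$. Its zero set is a convex cone, and its Hessian at $\nu_k(t)$ is positive definite on $\nu_k(t)^\perp$. Therefore, this cone lies in the line through $\nu_k(t)$. It does not contain $-\nu_k(t)$, since $U$ has interior points. We conclude that $(t,z(t),\phi_\omega(t))\in\mathcal O$ with $\hat\nu=\nu_k/|\nu_k|$, and that
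\[\Delta(t,z(t),\phi_\omega(t))=0,\qquad\dot z(t)=Y(t,z(t),\phi_\omega(t)),\]
where $Y:=(z_2,\ldots,z_k,\hat\sigma_\kappa(t,z,\hat\nu,0,u))$ is smooth on $\mathcal O$.

We differentiate the first identity $d'$ times, using the second, and evaluate at the midpoint $\bar t$ of $J$. With $u_j:=\phi_\omega^{(j)}(\bar t)\in\V$, this gives equations
\[\Delta_j(z(\bar t),u_0,\ldots,u_j)=0,\qquad j=0,\ldots,d',\]
where the smooth functions $\Delta_j$ do not depend on $\omega$ and satisfy $\partial\Delta_j/\partial u_j=\Delta_u\neq0$. They define a submanifold of codimension $d'+1$ in $\R^{d'}\times\V^{d'+1}$, whose projection to $\V^{d'+1}$ is a $\sigma$-compact null set.

Finally, the jets of order $d'$ at $\bar t$ of the fields $\chi_J(t)t^ju$ with $j\le d'$ span $\V^{d'+1}$. The coefficients of these fields in $\phi_\omega$ have a joint density and are independent of the other coefficients. Hence $(u_0,\ldots,u_{d'})$ has a density and avoids the null set almost surely.
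\end{proof}

We turn to regular passages and assume $d'>0$. For $\kappa\neq0$, the matrix $\hat\sigma_{\nu\nu}$ is positive definite. Hence the set of all $(t,z,\kappa,u)$ with $\kappa\neq0$ for which $\hat\sigma_\nu=0$ has a solution $\nu$ is open, and the solution is unique and smooth. On this set, we regard $Q$ as a function of $(t,z,\kappa,u)$ and define
\[\mathcal H(t,z,\pi,u):=\sum_{j<k}\pi_j\cdot z_{j+1}+\min_\nu\hat\sigma(t,z,\nu,\pi_k,u).\]
By \eqref{reduced}, a regular passage solves the smooth Hamiltonian system of $\mathcal H(t,z,\pi,\phi_\omega(t))$. Let
\[\Psi_\omega:(z(a),\pi(a))\mapsto(z(b),\pi(b))\]
be the solution map of this system. It is defined on an open set of triples $(\omega,z,\pi)$. It is smooth with respect to $(z,\pi)$ and any finite number of the $\omega_\gamma$, and it is jointly continuous together with these derivatives. Since $\mathcal H$ is positively homogeneous in $\pi$, the map $\Psi_\omega$ commutes with the multiplication of $\pi$ by positive numbers.

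The perturbations that belong to the window can move the value of $\Psi_\omega$ in every direction.

\begin{lemma}\label{submersion}
At every point of the domain of $\Psi$, the vectors $\partial\Psi/\partial\omega_\gamma$ with $\gamma$ belonging to $J$ span $\R^{2d'}$.
\end{lemma}

\begin{proof}
Otherwise, some nonzero vector is symplectically orthogonal to all of them. Let $(\delta z,\delta\pi)$ be the solution of the linearized Hamiltonian system that takes this value at time $b$, and let $\delta Q$ and $\delta X_1$ be the induced variations of $Q$ and $X_1$. The derivative of the Hamiltonian with respect to $\omega_\gamma$ is $Q\cdot\phi_\gamma(t,X_1)$. As the linearized flow is symplectic, the variation of constants formula turns the orthogonality relations into
\[\int_a^b\chi_J(t)\,t^j\big(\delta Q\cdot(MX_1+w)+Q\cdot M\delta X_1\big)dt=0\]
for all $j\ge0$, all $w\in\R^m$ and all symmetric $M$. By the Weierstrass approximation theorem, the bracket vanishes on $J$.

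The choice $M=0$ gives $\delta Q=0$. At a fixed time, the choice $M=Q\,\delta X_1^T+\delta X_1Q^T$ then gives $|Q|^2|\delta X_1|^2+(Q\cdot\delta X_1)^2=0$, so that $\delta X_1=0$. Hence $\delta z_1=0$, and \eqref{kappa} shows $\delta\pi_k=0$. The equations $\dot z_j=z_{j+1}$ imply $\delta z=0$. After the elimination of $\nu$, the terms $\hat\sigma_{z_j}$ in \eqref{reduced} depend on $(z,\pi)$ only through $(z,\pi_k)$, so their variations vanish. Thus $\delta\pi_{j-1}=-\frac d{dt}\delta\pi_j$ for $j=k,\ldots,2$, and $\delta\pi=0$. This contradicts the choice of the terminal value.
\end{proof}

\section{Generic linear convergence} \label{generic}

We are now in a position to prove the main result. The idea is to remove finitely many windows from $[0,\tau]$. What remains of an abnormal trajectory defines a proximal normal to a finite-dimensional set, which is not affected by perturbations inside the windows. Up to scaling, these normals have one degree of freedom too few to be matched across the windows.

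\begin{theorem}\label{main}
Let Hypotheses \ref{A} and \ref{B} hold, and let $(r,\tau)$ be regular. Then for almost every $\omega\in\Omega$, the problem perturbed by $\phi_\omega$ has no abnormal trajectory on $[0,\tau]$.
\end{theorem}

\begin{proof}
\emph{Step 1: Countably many finite-dimensional problems.}
A \emph{chain} consists of a number $R\in\N$ and a nonempty finite family of windows with pairwise disjoint intervals $[a_\alpha,b_\alpha]$ and dimensions $d'_\alpha>0$. There are countably many chains. Given a chain, put $D:=2\sum_\alpha d'_\alpha$, and consider all functions $\tilde x(\cdot)$ on $[0,\tau]\setminus\bigcup_\alpha J_\alpha$ with the following properties:
\begin{itemize}
\item[(i)] On each component of its domain, $\tilde x(\cdot)$ satisfies the inclusion perturbed by $\phi_\omega$ and the state constraints.
\item[(ii)] We have $\tilde x(0)\in X_0$ and $\|\tilde x\|_\infty\le R$.
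\item[(iii)] At the times $a_\alpha$ and $b_\alpha$, we have $\tilde x_1\in B_\alpha$, and the $y$-coordinates of $\tilde x$ with respect to the window $\alpha$ vanish.
\end{itemize}
Let $E_\omega\subset\R^D$ be the set of the tuples $(\tilde z(a_\alpha),\tilde z(b_\alpha))_\alpha$ formed by the $z$-coordinates of these functions. The sets $E_\omega$ are uniformly bounded, and by the compactness argument in Lemma \ref{closed}, the map $\omega\mapsto E_\omega$ has closed graph. Moreover, $E_\omega$ does not depend on those $\omega_\gamma$ for which $\gamma$ belongs to one of the intervals $J_\alpha$.

For $e=(z_\alpha^-,z_\alpha^+)_\alpha\in\R^D$ and $\eta=(\pi_\alpha^-,-\pi_\alpha^+)_\alpha\in\R^D$, we put
\[\Gamma(\omega,e,\eta):=\big(\Psi^\alpha_\omega(z^-_\alpha,\pi^-_\alpha)-(z^+_\alpha,\pi^+_\alpha)\big)_\alpha\in\R^D\]
whenever the solution maps $\Psi^\alpha$ of all windows are defined. In this case, we have $\eta\neq0$. Let $Z$ be the set of all $(\omega,e,\eta)$ with $e\in E_\omega$, $\Gamma(\omega,e,\eta)=0$ and
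\begin{equation}\label{proximal}
\eta\cdot(\tilde e-e)\le\tfrac14|\tilde e-e|^2\quad\text{for all}\ \tilde e\in E_\omega.
\end{equation}

\emph{Step 2: The projection of $Z$ to $\Omega$ is a null set.}
For a finite set $G$ of indices belonging to the intervals $J_\alpha$, let $Z_G$ be the part of $Z$ on which the derivative of $\Gamma$ with respect to $\lambda:=(\omega_\gamma)_{\gamma\in G}$ is surjective. An index belonging to $J_\alpha$ affects only the component $\alpha$ of $\Gamma$. By Lemma \ref{submersion}, the countably many sets $Z_G$ therefore cover $Z$.

The supremum of $\eta\cdot(\tilde e-e)-\frac14|\tilde e-e|^2$ over $\tilde e\in E_\omega$ is upper semicontinuous in $(\omega,e,\eta)$. Hence $Z_G$ is a Borel set, and its projection to $\Omega$ is a Suslin set and thus measurable, see \cite[Section 2.2]{F69}. By Fubini's theorem, we may fix all $\omega_\gamma$ with $\gamma\notin G$, and it suffices to show that the fiber of $Z_G$ over almost every $\lambda$ is empty. The set $E_\omega$ is now fixed as well.

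If $(e,\eta)$ and $(e',\eta')$ satisfy \eqref{proximal} with $e,e'\in E_\omega$, then addition gives $(\eta-\eta')\cdot(e-e')\ge-\frac12|e-e'|^2$, and consequently
\[|e-e'|\le2\,|(e+\eta)-(e'+\eta')|.\]
So on $Z_G$, the pair $(e,\eta)$ is a Lipschitz function of $e+\eta\in\R^D$, and this function does not depend on $\lambda$. Near any point of $Z_G$, the implicit function theorem allows us to split $\lambda=(\lambda',\lambda'')$ with $\lambda''\in\R^D$ and to solve the equation $\Gamma=0$ for $\lambda''$ as a smooth function of $(\lambda',e,\eta)$. Locally, the points of $Z_G$ are thus given by a Lipschitz function of
\[(\lambda',e+\eta)\in\R^{|G|-D}\times\R^D=\R^{|G|}.\]
Countably many of these parametrizations cover $Z_G$. The $\lambda$-component of each of them extends to a Lipschitz map from $\R^{|G|}$ to itself. By the area formula \cite[Theorem 3.2.3]{F69}, almost every point has at most countably many preimages under such a map. Hence the fiber of $Z_G$ over almost every $\lambda$ is at most countable.

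On the other hand, the set $Z_G$ is invariant under $\eta\mapsto s\eta$ for $s\in(0,1]$, because this operation preserves \eqref{proximal} and commutes with the maps $\Psi^\alpha$. As $\eta\neq0$, every nonempty fiber is uncountable. So almost all fibers are empty.

\emph{Step 3: Every abnormal trajectory is captured.}
Let $x(\cdot)$ be an abnormal trajectory for a parameter $\omega$ outside the null set of Lemma \ref{degenerate}. In view of Step 2, it remains to show that $\omega$ lies in the projection of the set $Z$ of some chain. Fix $R\in\N$ with $R\ge\|x\|_\infty$.

For each $t\in[0,\tau]$, choose $\epsilon_t>0$ as in Lemmas \ref{weight} and \ref{quadratic}, and so small that $(t-\epsilon_t,t+\epsilon_t)$ contains $0$ or $\tau$ only as its center. A minimal subcover of $[0,\tau]$ by these intervals has centers $0=s_0<\ldots<s_n=\tau$, and consecutive intervals overlap. Hence the right side of $s_j$ and the left side of $s_{j+1}$ have a nonempty open interval $O_j$ in common, and they are either both live or both dead. In the dead case, we select a point in $O_j$. In the live case, Lemma \ref{dense} provides a window inside $O_j$, and the passage is regular by the choice of $\omega$.

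At least one window is selected. Otherwise, $p$ and $\mu$ would vanish outside the points $s_j$. As $\mu\neq0$, some $s_j>0$ would be an atom of $\mu$, and by Lemma \ref{independent}, the costate would jump there. This is impossible, since $p(s_j-)=p(s_j)=0$. So we have obtained a chain. We put
\[e:=(z(a_\alpha),z(b_\alpha))_\alpha\in E_\omega,\qquad\eta:=(\pi(a_\alpha),-\pi(b_\alpha))_\alpha,\]
and we have $\Gamma(\omega,e,\eta)=0$, because the passages are regular.

Let $\tilde e\in E_\omega$ be generated by $\tilde x(\cdot)$, and let $\xi:=\tilde x-x$. The selected points divide the complement of the windows into intervals, one for each $s_j$, to which Lemma \ref{quadratic} applies. We add the resulting inequalities. No terms arise at the selected points, because they lie in dead sides. Since $p(\tau)=0$ and $p(0)\cdot\xi(0)\le0$, we find
\[\sum_\alpha\big(p(a_\alpha)\cdot\xi(a_\alpha)-p(b_\alpha)\cdot\xi(b_\alpha)\big)\le C\sum_\alpha\big(|\xi(a_\alpha)|^2+|\xi(b_\alpha)|^2\big).\]
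At the times $a_\alpha$ and $b_\alpha$, the map $\Theta(t,\cdot)$ is smooth and bi-Lipschitz on the convex compact set $\{x:x_1\in B_\alpha,\ |x|\le R\}$, and both trajectories have $y=0$. Therefore,
\[|\xi|\le C|\tilde z-z|\quad\text{and}\quad p\cdot\xi=\hat p\cdot\Theta_x\xi=\pi\cdot(\tilde z-z)+O(|\tilde z-z|^2)\]
hold at these times. It follows that $\eta\cdot(\tilde e-e)\le C|\tilde e-e|^2$ with $C$ independent of $\tilde e$. Hence $(\omega,e,s\eta)\in Z$ for small $s>0$.
\end{proof}

The following corollary collects the consequences. Parts (a) and (b) state that linear convergence is typical in the sense of measure and of topology. Part (c) is a version of Filippov's theorem with state constraints that holds at almost every initial state.

\begin{corollary}\label{final}
Let Hypotheses \ref{A} and \ref{B} hold.
\begin{itemize}
\item[(a)] Let $r\in\mathcal R$ be regular, which is true for almost all $r\in\mathcal R$. For almost every $\omega$, there is a relatively closed null set $\Sigma\subset(0,T]$ such that the conclusions of Propositions \ref{stability} and \ref{linear} hold for the problem perturbed by $\phi_\omega$ and every $\tau\in(0,T]\setminus\Sigma$. In particular, if $S^c(\tau)\neq\emptyset$ and $\beta,\delta=O(h^2)$, then
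\[\dist_H\big(S^c(\tau),S^c_N(\tau,\beta,\delta)\big)=O(h).\]
\item[(b)] For every $\tau\in(0,T]$, these conclusions hold for all $(r,\phi)$ in an open and dense subset of $\mathcal R\times C^\infty([0,T],\V)$.
\item[(c)] Let $(r,\tau)$ be regular, and let $A^\circ$ be the set of all $x_0\in\R^d$ with $g_i(0,x_0)<r_i$ for all $i$. For almost every $\omega$, every point of $A^\circ$ outside a relatively closed null set has a neighborhood on which the set $S^c(\tau)$ of the perturbed problem with $X_0=\{x_0\}$ is either empty throughout, or nonempty and Lipschitz in $x_0$ with respect to the Hausdorff distance.
\end{itemize}
\end{corollary}

\begin{proof}
By Lemma \ref{closed}, the set of all $(\omega,\tau)$ that admit an abnormal trajectory is closed in $\Omega\times(0,T]$. The pair $(r,\tau)$ is regular for almost all $\tau$, so this set is null by Theorem \ref{main}. Fubini's theorem gives (a).

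For fixed $\tau$, the set of all $(r,\phi)$ without abnormal trajectories is open by Lemma \ref{closed}. Given any $(r,\phi)$, choose $r'$ near $r$ such that $(r',\tau)$ is regular, and apply Theorem \ref{main} to $U+\phi$ with small weights $c_\gamma$. This shows density and proves (b).

Regularity of $(r,\tau)$ does not involve the initial set. Arguing as in (a) on $\Omega\times A^\circ$, we see that for almost every $\omega$, the points $x_0$ for which the problem with $X_0=\{x_0\}$ has an abnormal trajectory form a relatively closed null set. Let $x_0'$ and $x_0''$ be close to a point outside this set. By Filippov's theorem, a feasible trajectory from $x_0'$ is within distance $C|x_0'-x_0''|$ of an unconstrained trajectory from $x_0''$, whose violation is at most $C|x_0'-x_0''|$. Proposition \ref{stability} now yields (c).
\end{proof}

On the neighborhoods in (c), the value function of any locally Lipschitz terminal cost is either identically $+\infty$ or Lipschitz. Since $U$ may be replaced with any $U+\phi$ in Theorem \ref{main}, the perturbations without abnormal trajectories are also prevalent in $C^\infty([0,T],\V)$ in the sense of \cite{HSY} for every regular pair $(r,\tau)$.

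\section{Examples} \label{examples}

The first example shows that the hypotheses of Theorem \ref{main} imply no rate at all for an individual problem.

\begin{example}
Let $k=1$, $m=2$ and $T=\tau=1$, and denote the state by $(v,w)$. Let $U$ be the unit disk, $X_0=\{0\}\times[0,1]$, $r=0$ and
\[g(t,v,w)=2t-1-v+f(w),\]
where $f:\R\to[0,\frac12]$ is smooth and vanishes only at $0$. The pair $(r,\tau)$ is regular. The constraint at time $1$ forces $v(1)\ge1+f(w(1))$, so that $t\mapsto(t,0)$ is the only feasible trajectory. For $\beta=h^2$, the sequence $y_n=((1+h)t_n,w)$ solves the inflated scheme whenever $w\in[0,1]$ and $f(w)\le h$. The error is therefore at least $\max\{w\in[0,1]:f(w)\le h\}$. By choosing $f$ flat enough, we can make it tend to zero more slowly than any prescribed function of $h$ with limit zero.
\end{example}

The second example shows that the exceptional horizons in Corollary \ref{final}(a) cannot be removed by a perturbation.

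\begin{example}
Let $k=m=1$, $T=2$, $U=[-1,1]$, $X_0=\{0\}$ and $g(t,x)=x^2+t-1$. For all small $r$ and $\phi$, feasible trajectories exist up to the time $\tau^*=1+r$, and they all end at the origin. Let $t_n$ be the last grid point in $[0,\tau^*]$. For small $h$, a feasible Euler trajectory can move to the point $\sqrt{\tau^*-t_n}$ and rest there. Since $\tau^*/T\in(0,1)$, we have $\tau^*-t_n\ge h/2$ for infinitely many $N$. For these $N$, the error on $[0,\tau^*]$ is at least $\sqrt{h/2}-2h$.
\end{example}

\section{Conclusion}

For fully actuated systems with smooth, positively curved control sets and smooth position constraints, linear stability and linear convergence of the Euler scheme are generic properties. Inward pointing, which fails for every obstacle with a regular boundary point as soon as $k\ge2$, is not needed for them, and neither is the inflation of the scheme. For this class, the gap pointed out in \cite{R} is thereby closed up to a null set of problems, on which no general rate exists.

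The theorem does not cover control sets with flat faces, underactuated vehicle models, velocity constraints or obstacles with protruding edges. Our proof of Lemma \ref{quadratic} does not apply in these situations. The error constant depends on $\omega$, $r$ and $\tau$, and we have no estimate for its distribution. We also do not know whether it suffices to deform the obstacles while the dynamics are kept fixed.

\end{document}
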